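# Worst-case settling time of constrained dead-beat model predictive control for single-input linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained dead-beat model predictive control (MPC) uses a horizon equal to the system dimension $n$ and a quadratic cost on the terminal state alone. This paper determines how long it can take to settle, for controllable single-input linear systems with a convex terminal set that is admissible and invariant under the dead-beat law. If the constraints are convex and symmetric, and the weight is a Lyapunov matrix of the dead-beat loop, the settling time is bounded independently of the constraints, the terminal set and the feasible initial state. An explicit weight, computed from the plant alone, gives the bound $4n-2$. For $n\ge 6$, no positive definite weight does better over all symmetric joint state and control constraints. Asymmetry of the constraints adds a term logarithmic in their asymmetry ratio, and an example attains this order. A second example shows that a Lyapunov matrix of another stabilizing gain can produce a nonzero equilibrium.

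**Keywords:** Model predictive control; dead-beat control; settling time; linear systems; constrained control

## 1. Introduction

Linear dead-beat control brings a controllable system of dimension $n$ to rest in $n$ steps [1]. This number is known in advance and depends on no other data.

Under constraints, finite settling can be obtained from minimum-time feedback [2], from MPC that minimizes the settling time on line [3], or from 1-norm costs with exponentially increasing weights [4]. Increasing weights are also used in [5] to obtain stability without terminal constraints. For MPC with a fixed horizon, the time needed to reach a contractive target set with nonempty interior is bounded in [6].

Zhu [7] proposed a particularly simple scheme, developed further in [8]. Its horizon is $n$, and its only cost is a quadratic form in the terminal state. Finite settling is deduced in [7] from asymptotic convergence into a region where the constraints are inactive. Made quantitative, this argument gives a time logarithmic in the ratio of the initial state to the inner radius of that region. The ratio can be arbitrarily large.

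This leaves a natural question: does the constrained scheme also have a settling time that is known before the constraints are? I know of no earlier bound of this kind. The *main contributions* of this paper, all for single-input systems, are:

1. for every Lyapunov weight of the dead-beat loop, a bound that depends on the convex constraints only through the logarithm of their asymmetry;
2. an explicit weight that settles within $4n-2$ steps under all symmetric convex constraints;
3. a proof that, for $n\ge6$ and joint state and control constraints, no quadratic weight has a smaller worst case.

## 2. Problem formulation

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad (x(k),u(k))\in\mathcal Z, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$ and $(A,B)$ is controllable. The set $\mathcal Z$ is closed and convex, has the origin in its interior, and satisfies
$$-\mathcal Z\subset\sigma\mathcal Z \tag{2}$$
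for some $\sigma\ge1$. Symmetric constraints have $\sigma=1$. For a box, $\sigma$ is the largest ratio between the magnitudes of the two bounds on one variable. The setting of [7] is $\mathcal Z=\mathcal X\times\mathcal U$.

Let $S_n^T$ be the first row of $[A^{n-1}B\ \cdots\ B]^{-1}$. The dead-beat gain is $K_{db}=S_n^TA^n$, and $A_{db}=A-BK_{db}$ is nilpotent. The terminal set $\mathcal X_f$ is nonempty, closed and convex, with
$$x\in\mathcal X_f\ \Rightarrow\ (x,-K_{db}x)\in\mathcal Z,\quad A_{db}x\in\mathcal X_f. \tag{3}$$
In particular $0\in\mathcal X_f$. The *maximal* terminal set consists of all states from which the dead-beat law never violates (1).

For a weight $P\succ0$, the controller of [7] solves
$$\begin{aligned}
\min\ \ & x^T(n|k)Px(n|k)\\
\text{s.t.}\ \ & x(i+1|k)=Ax(i|k)+Bu(i|k),\quad x(0|k)=x(k),\\
&(x(i|k),u(i|k))\in\mathcal Z,\quad i=0,\dots,n-1,\\
&x(n|k)\in\mathcal X_f,
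\end{aligned} \tag{4}$$
and applies $u(k)=u^*(0|k)$. Throughout, (4) is assumed feasible at $k=0$.

The *settling time* $T$ is the least integer such that $x(k)=0$ for all $k\ge T$, with $T=\infty$ if there is none. The objective is to bound $T$ uniformly in $\mathcal Z$, $\mathcal X_f$ and $x(0)$.

## 3. Uniform settling time of constrained dead-beat MPC

### 3.1. Plans and their revisions

Let $F$ have rows $S_n^T,S_n^TA,\dots,S_n^TA^{n-1}$, and put $v_k=u(k)+K_{db}x(k)$. In these canonical coordinates,
$$Fx(k)=(v_{k-n},\dots,v_{k-1}),$$
where $v_{-n},\dots,v_{-1}$ encode $x(0)$. The matrix $J=FA_{db}F^{-1}$ shifts a vector to the left and appends a zero. Define
$$H=F^{-T}PF^{-1},\qquad c=\sqrt{\lambda_{\max}(H)/\lambda_{\min}(H)},$$
$$\mathcal C=\{(Fx,\,u+K_{db}x):(x,u)\in\mathcal Z\}\subset\mathbb R^{n+1}.$$

A *window* of a sequence is a block of $n+1$ consecutive entries. A *plan at time $k$* is a sequence $p=(p_t)_{t\ge-n}$ such that

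- $p_t=v_t$ for $t<k$, and $p_t=0$ for $t\ge k+n$;
- every window of $p$ lies in $\mathcal C$;
- the terminal vector $(p_k,\dots,p_{k+n-1})$ lies in $F\mathcal X_f$.

By (3), plans correspond exactly to feasible points of (4). For the maximal terminal set, the last condition follows from the others.

The cost of a plan is the squared $H$-norm of its terminal vector, so the optimal plan $p^k$ is unique. Write $z_k$ for its terminal vector, whose first entry is $v_k$. As in the standard shift argument [9], $p^k$ is also a plan at time $k+1$. Hence (4) is recursively feasible, and
$$\|z_{k+1}\|_H\le\|Jz_k\|_H. \tag{5}$$

The *truncation at $k$* is the sequence equal to $v_t$ for $t<k$ and to zero afterwards. If its windows lie in $\mathcal C$, it is a plan of zero cost. Then (5) gives $v_t=0$ for all $t\ge k$, so $T\le k+n$.

If $\mathcal C=\mathbb R^{n+1}$, this shows $T\le n$. Otherwise, let $\rho$ be the largest number with $[-\rho,\rho]^{n+1}\subset\mathcal C$. Truncating at $k_0+n$ gives
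$$|v_k|\le\rho\ \text{ for all }k\ge k_0\quad\Rightarrow\quad T\le k_0+2n. \tag{6}$$

A plan can be arbitrarily large compared with $\rho$. The key fact is that a revision of a plan cannot. Put
$$G=n\,4^n\sqrt{2n}\;\sigma .$$

**Lemma 1.** *Any two plans $p,q$ at the same time satisfy $\|p-q\|_1\le G\rho/n$. Consequently, for every $P\succ0$,*
$$\|p^k-p^0\|_1\le G\rho,\qquad 0\le k\le n. \tag{7}$$

***Proof:*** The cube $[-\rho,\rho]^{n+1}$ meets the boundary of $\mathcal C$. A supporting hyperplane at a common point gives $a=(a_0,\dots,a_n)$ with $\|a\|_1=1$ and $a^Tw\le\rho$ on $\mathcal C$. By (2), also $a^Tw\ge-\sigma\rho$ on $\mathcal C$.

Let $p,q$ be plans at time $k$. Their difference is supported on $k,\dots,k+n-1$. Define
$$a(\zeta)=\sum_{i=0}^na_i\zeta^{n-i},\qquad d(\zeta)=\sum_{i=0}^{n-1}(p_{k+i}-q_{k+i})\zeta^i .$$
Each of the $2n$ coefficients of $a(\zeta)d(\zeta)$ equals $a^T(w-w')$, where $w,w'$ are corresponding windows of $p,q$. It is therefore at most $2\sigma\rho$ in modulus.

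The Mahler measure
$$\mathcal M(f)=\exp\int_0^1\ln|f(e^{2\pi\mathrm i s})|\,ds$$
of a polynomial is multiplicative. In terms of coefficient norms, it satisfies $2^{-\deg f}\|f\|_1\le\mathcal M(f)\le\|f\|_2$. The first inequality is from [10], and the second follows from Jensen's inequality and Parseval's identity. Thus
$$\|d\|_1=\|a\|_1\|d\|_1\le2^{2n-1}\mathcal M(ad)\le 4^n\sqrt{2n}\,\sigma\rho .$$
Since $p^{k-1}$ and $p^k$ are both plans at time $k$, summing these bounds gives (7). $\square$

### 3.2. Dead-beat MPC with a Lyapunov weight

**Theorem 1.** *Consider (1)–(4), and suppose that $A_{db}^TPA_{db}\preceq\theta^2P$ with $0<\theta<1$. Then*
$$T\le 3n+\left\lceil\frac{\ln(cG)}{\ln(1/\theta)}\right\rceil .$$

***Proof:*** The plan $p^0$ vanishes for $t\ge n$, so (7) gives $\|z_n\|_2\le G\rho$. By (5),
$$|v_k|\le\|z_k\|_2\le c\,\theta^{k-n}G\rho,\qquad k\ge n.$$
The claim follows from (6). $\square$

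**Remark 1.** Every solution of $A_{db}^TPA_{db}-P=-Q-K_{db}^TRK_{db}$ with $Q,R\succ0$ satisfies the hypothesis for some $\theta$. The bound involves neither $x(0)$ nor $\mathcal X_f$, and it involves $\mathcal Z$ only through $\ln\sigma$.

### 3.3. Dead-beat MPC with a graded weight

For $0<\theta<1$, let
$$P_\theta=F^T\operatorname{diag}\big(1,\theta^{-2},\dots,\theta^{-2(n-1)}\big)F .$$
Then $A_{db}^TP_\theta A_{db}\preceq\theta^2P_\theta$. Hence $P_\theta$ solves the Lyapunov equation of Remark 1 for a small $R>0$ and some $Q\succ0$.

**Theorem 2.** *Consider (1)–(4) with $P=P_\theta$. Then,*

1. *$T\le 4n-2+\lceil\ln G/\ln(1/\theta)\rceil$;*
2. *if $\theta\le1/(3\sigma G)$, then $T\le4n-2$.*

***Proof:*** If $n=1$, then $J=0$, so $z_1=0$ and $T\le2$. Let $n\ge2$. The last entry of $Jz_{j-1}$ is zero, so (5) gives
$$|v_k|\le\|z_k\|_H\le\theta^{k-j}\|Jz_{j-1}\|_H\le\theta^{k-j-n+2}\sum_{t\ge j}|p^{j-1}_t| \tag{8}$$
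for $k\ge j\ge1$.

1) Taking $j=n$ and using (7),
$$|v_k|\le\theta^{k-2n+2}G\rho,\qquad k\ge n. \tag{9}$$
Now apply (6).

2) Suppose first that $|p^0_{n-1}|\le2\sigma G\rho$. For $j=n-1$, the sum in (8) is at most $3\sigma G\rho$ by (7). Hence $|v_k|\le\rho$ for $k\ge2n-2$, and (6) gives the claim.

Suppose instead that $|p^0_{n-1}|>2\sigma G\rho$. The vector $(p^0_{n-1},0,\dots,0)$ is a window of $p^0$. By (2) and convexity, $\mathcal C$ contains $(s,0,\dots,0)$ whenever $|s|\le2G\rho$.

By (9), $|v_{2n-2}|\le G\rho$, and $|v_k|\le\rho/2$ for $k\ge2n-1$. Consider the truncation at $3n-2$. Its first window that is not entirely in the past is
$$(v_{2n-2},\dots,v_{3n-3},0)=\tfrac12(2v_{2n-2},0,\dots,0)+\tfrac12(0,2v_{2n-1},\dots,2v_{3n-3},0),$$
which lies in $\mathcal C$. Its later windows lie in the cube. Therefore $T\le4n-2$. $\square$

**Remark 2.** Item 2 uses a very small $\theta$. For symmetric constraints, the milder choice $\theta=1/2$ already gives $T\le6n-2+\lceil(1+3\log_2n)/2\rceil$.

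## 4. Optimality of the bound $4n-2$

Every feasible state can be steered to the origin in $2n$ steps by following $p^0$. Nevertheless, no fixed quadratic weight guarantees this in receding horizon when $n\ge6$.

**Theorem 3.** *Let $n\ge6$, let $(A,B)$ be any controllable single-input pair, and let $P\succ0$ be arbitrary. There exist a symmetric polytope $\mathcal Z$ with the origin in its interior and a feasible initial state such that, with the maximal terminal set, $T\ge4n-2$. Consequently,*
$$\min_{P\succ0}\ \sup_{\mathcal Z=-\mathcal Z,\ \mathcal X_f,\ x(0)}T=4n-2 .$$

The constraints are built so that the controller is offered three successive cost reductions. Each one lengthens its plan.

***Proof:*** By Theorem 2, only the first statement needs proof. Put $m=n-1\ge5$, and relabel time so that the loop starts at $k=-m$. Sequences are then indexed by $t\ge-2m-1$, and a plan at time $k$ has free entries $p_k,\dots,p_{k+m}$. Denote the windows by
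$$W_t(p)=(p_{t-1},p_t,\dots,p_{t+m}),\qquad t\ge-2m.$$

**Step 1: parameters.** Let $g=(g_0,\dots,g_m)$ be the first column of $H$, so that $g_0>0$. Make the following choices.

- Choose $s\in\{0.4,0.5\}$ such that $\gamma=g_0(0.6-s)-0.6g_1\ne0$.
- Choose $\beta\in\{1,-1\}$ with $\gamma g_m\beta\ge0$.
- Choose $d=(d_2,d_3)$ with $\|d\|_\infty=1$ and $g_2d_2+g_3d_3=0$. Let $j\in\{2,3\}$ be the first index with $d_j\ne0$.

Let $\phi(\alpha)=\|(r_j,\dots,r_{j+m})\|_H^2$, where $(r_2,r_3)=\alpha d$, $r_m=\beta$, and the other entries vanish. This quadratic is not constant. Fix $\alpha_1,\alpha_2\in[-0.1,0.1]$ with
$$\phi(\alpha_2)<\phi(\alpha_1). \tag{10}$$

Set $\delta=1/50$ and $\kappa=\delta/(2c)$. Two further positive parameters will be taken small, first $\eta\le0.01$ and then $\varepsilon$. Constants in $O(\cdot)$ depend on neither.

**Step 2: the constraints.** Define four sequences $r^{(0)},\dots,r^{(3)}$. All have
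$$r_{-m-1}=r_{-m}=0.9,\qquad r_{-2}=0.3,\qquad r_{-1}=1+\kappa/4 .$$
Their remaining entries are zero, except as follows.

| | $r_0$ | $r_1$ | $(r_2,r_3)$ | $r_m$ | $r_{m+1}$ | $r_{2m}$ |
|---|---|---|---|---|---|---|
| $r^{(0)}$ | $s$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $r^{(1)}$ | $0.6$ | $-0.6$ | $\alpha_1d$ | $\beta$ | $0$ | $0$ |
| $r^{(2)}$ | $0.6$ | $-0.6$ | $\alpha_2d$ | $\beta(1+\kappa\eta)$ | $\beta\eta$ | $0$ |
| $r^{(3)}$ | $0.6$ | $-0.6$ | $\alpha_2d$ | $\beta(1+\kappa\eta)$ | $0$ | $\beta\kappa\eta/\delta$ |

Let $M=-\operatorname{sign}(\gamma)\,\varepsilon^{-1/2}$. Put $h_t=M\varepsilon^t$ for $t\le0$ and $h_t=0$ for $t\ge1$, and set $q^{(l)}=h+r^{(l)}$.

Let $\mathcal C$ be the convex hull of the finitely many *generators* $\pm W_t(q^{(l)})$. This defines a symmetric polytope $\mathcal Z$. A nonzero vector orthogonal to all generators would annihilate every window of $q^{(1)}-q^{(0)}$. As in Lemma 1, a product of two nonzero polynomials would then vanish, which is impossible. So the origin is an interior point.

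The initial state is given by the first $n$ entries of $q^{(0)}$. It is feasible because $q^{(0)}$ is a plan at time $-m$.

For $w=(w_{-1},w_0,\dots,w_m)$, put $y_i=w_i-\varepsilon^{i+1}w_{-1}$ for $0\le i\le m$. These linear functions nearly annihilate $h$, and
$$y_i\big(W_t(q^{(l)})\big)=r^{(l)}_{t+i}+O(\sqrt\varepsilon). \tag{11}$$
In particular, they are bounded on $\mathcal C$ uniformly in $\eta$ and $\varepsilon$.

The next table gives the values of five linear functions on the generators, up to $O(\sqrt\varepsilon)$. It is checked by inspecting the consecutive pairs $(r_t,r_{t+1})$. For $f_5$ at $t=-1$, one also uses $r_{m-1}=0$.

| Function | Marked generators | Value there | Upper bound on all other generators |
|---|---|---|---|
| $f_1=y_0+y_1$ | $W_{-m-1}(q^{(l)})$, all $l$ | $1.8$ | $1.61$ |
| $f_2=y_0$ | $W_{-1}(q^{(l)})$, all $l$ | $1+\kappa/4$ | $1+\kappa/100$ |
| $f_3=y_0-y_1$ | $W_0(q^{(l)})$, $l\ge1$ | $1.2$ | $1.01$ |
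| $f_4=\beta(y_1-y_0/2)$ | $W_{m-1}(q^{(l)})$, $l\ge1$ | $1$ or $1+\kappa\eta$ | $0.9$ |
| $f_5=\beta(y_0-\kappa y_1-\delta y_m)$ | $W_m(q^{(l)})$, $l\ge1$ | $1$ | $1-\kappa/10$ |

Each of $f_1,f_2,f_3$ takes exactly the same value on all its marked generators, because it involves only entries that they share. The function $f_5$ equals exactly $1$ on its marked generators. For small $\varepsilon$, it follows that $f_5\le1$ on $\mathcal C$.

The gaps in the table have the following consequence. Suppose $w\in\mathcal C$, and $f_i(w)$ is within $e\ge0$ of the maximum of $f_i$ on $\mathcal C$. Then, in any representation of $w$ as a convex combination of generators, the unmarked ones have total weight $O(e)$.

**Step 3: the initial motion is forced.** For small $\varepsilon$, the only generator maximizing $\operatorname{sign}(M)w_{-1}$ is the common window $W_{-2m}(q^{(l)})$. The initial state fixes its first entry. Hence every plan $p$ has this window, and $p_{-m}=q^{(0)}_{-m}$.

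Then $W_{-m-1}(p)$ maximizes $f_1$, so $p_t=q_t^{(0)}$ for all $t\le-1$. In turn, $W_{-1}(p)$ maximizes $f_2$. Writing $r=p-h$, every plan at every time therefore satisfies
$$r_t=\lambda r^{(0)}_t+\lambda_1r^{(1)}_t+\lambda_2r^{(2)}_t,\qquad0\le t\le m-1, \tag{12}$$
with nonnegative coefficients summing to one. In particular, $p_{m-1}=0$.

**Step 4: the decision at time $0$.** Let $p$ be a plan at time $0$. Its window $W_m(p)$ is $(0,r_m,0,\dots,0)$, so $f_5\le1$ gives $\beta r_m\le1$.

By (12), $f_3(W_0(p))$ is within $O(\lambda)$ of its maximum. The $y_i$ are bounded on the generators, and $W_0(p)$ has the same first entry as the marked generators. Hence, for some $\mu\in[0,1]$,
$$r_t=(1-\mu)r^{(1)}_t+\mu r^{(2)}_t+O(\lambda),\qquad0\le t\le m. \tag{13}$$
At $t=m$, the inequality $\beta r_m\le1$ gives $\mu=O(\lambda/\eta)$. Thus the entries $r_0,\dots,r_m$ are bounded and differ from those of $r^{(1)}$ by $O(\lambda/\eta)$.

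By (12) and the choice of $d$,
$$\sum_{t=0}^mg_t\big(r_t-r^{(1)}_t\big)=-\lambda\gamma-g_m\beta(1-\beta r_m).$$
The terminal vector of $p$ is $(M+r_0,r_1,\dots,r_m)$. By the choice of the signs of $M$ and $\beta$, the cost of $p$ exceeds that of the plan $q^{(1)}$ by at least
$$2|\gamma|\lambda\,\varepsilon^{-1/2}-O(\lambda/\eta).$$
If $\varepsilon$ is small enough for the given $\eta$, this is positive whenever $\lambda>0$. So the optimal plan has $\lambda=0$, and $v_0=M+0.6$.

Since $s\ne0.6$, all later plans also have $\lambda=0$. Their windows $W_0$ maximize $f_3$, so each satisfies
$$r_t=(1-\mu)r^{(1)}_t+\mu r^{(2)}_t,\qquad0\le t\le m, \tag{14}$$
for some $\mu\in[0,1]$.

**Step 5: the decision at time $j$.** By (14) and the definition of $j$, the sequence $q^{(2)}$ is a plan at time $j$. Its cost is $\phi(\alpha_2)+O(\eta)$.

Let $p$ be a plan at time $j$ with $\mu=0$. Then $f_4(W_{m-1}(p))$ is within $O(\eta+\sqrt\varepsilon)$ of its maximum. The table and (11) give
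$$p_t=O(\eta+\sqrt\varepsilon),\qquad m<t\le2m-1.$$
As $j+m\le2m-1$, the cost of $p$ is $\phi(\alpha_1)+O(\eta+\sqrt\varepsilon)$. By (10), $p$ is not optimal when $\eta$ and $\varepsilon$ are small.

So the optimal plan has $\mu>0$. The applied entry $v_j=((1-\mu)\alpha_1+\mu\alpha_2)d_j$ fixes this value of $\mu$ for all later plans. Therefore
$$v_{m-1}=0,\qquad v_m=\beta(1+\mu\kappa\eta).$$

**Step 6: the decision at time $m+1$.** The sequence $(1-\mu)q^{(1)}+\mu q^{(3)}$ is a plan at time $m+1$. Its terminal vector has Euclidean norm $\mu\kappa\eta/\delta$. By optimality,
$$|v_{m+1}|\le c\mu\kappa\eta/\delta=\mu\eta/2 .$$
The closed-loop window $W_m(v)$ lies in $\mathcal C$, so $f_5(W_m(v))\le1$. This gives
$$\delta\beta v_{2m}\ge\mu\kappa\eta-\kappa\beta v_{m+1}\ge\mu\kappa\eta/2>0 .$$
The entry $v_{2m}$ is a coordinate of $Fx$ at time $2m+n$, which is $3m+n=4n-3$ steps after the start. Hence $T\ge4n-2$. $\square$

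**Remark 3.** The polytope above couples state and control. Theorem 2 covers product constraints $\mathcal X\times\mathcal U$ and all dimensions. Its sharpness for product constraints alone, or for $2\le n\le5$, is not established here.

## 5. Numerical examples

Both examples have $n=3$, no state constraints and the maximal terminal set. The plant is
$$A=\begin{bmatrix}0&1&0\\0&0&1\\a_1&a_2&a_3\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},$$
so that $F=I$. All calculations are exact.

### 5.1. Dead-beat MPC with asymmetric constraints

Let $\tau=1/4$ and $(a_1,a_2,a_3)=(-3\tau^3/4,\ \tau^2,\ \tau/4)$. Take $x(0)=(64,16,4)$ and $-b\le u\le1$ with $0<b\le1$, so that $\sigma=1/b$. Define $x^TPx=V(x_1,x_2/\tau,x_3/\tau^2)$, where
$$V(\xi)=(4\xi_2-\xi_1)^2+(\xi_1-2\xi_2)^2+(3\xi_2-4\xi_3)^2 .$$
In the coordinates given by these three linear forms, $J$ has rows $(1,1,-1)$, $(-\frac14,-\frac14,\frac12)$ and $(\frac98,\frac98,-\frac34)$. Its Frobenius norm is less than $3$, so Theorem 1 applies with $\theta=3\tau=3/4$.

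Consider first the limiting case $b=0$. With $\tilde v_t=\tau^{-t}v_t$,
$$\tau^{-t}u(t)=\tilde v_t-\tfrac14\tilde v_{t-1}-\tilde v_{t-2}+\tfrac34\tilde v_{t-3}.$$
Suppose the last three values of $\tilde v$ before time $k$ equal $1$, as they do at $k=0$. Let $\xi$ contain the next three planned values, so that the cost is $\tau^{2k}V(\xi)$. The constraint $u(1|k)\ge0$ reads $4\xi_2-\xi_1\ge1$. Thus $V(\xi)\ge1$, with equality only at $\xi=(1,\frac12,\frac38)$.

This point is feasible. Its inputs, including the dead-beat tail, are
$$\tau^t\cdot\left(\tfrac12,\,0,\,0,\,\tfrac5{32},\,0,\,\tfrac9{32}\right)\quad\text{at }t=k,\dots,k+5,\text{ respectively}.$$
By induction, the closed loop for $b=0$ is $x(k)=4^{-k}x(0)$.

The solution of a strictly convex parametric quadratic program is continuous and piecewise affine on its polyhedron of feasible parameters [11]. It is therefore Lipschitz in $(x,b)$. For some $L>1$ independent of $b$, this gives
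$$\|x(k)-4^{-k}x(0)\|_\infty\le L^kb .$$
Hence $x(k)\ne0$ while $(4L)^k\le\sigma$, and
$$T\ge\frac{\ln\sigma}{\ln(4L)} .$$
The logarithmic dependence on $\sigma$ in Theorem 1 is thus attained by one fixed plant, weight and initial state.

### 5.2. Dead-beat MPC with the Lyapunov weight of another gain

Theorem 4 of [7] allows $P$ to solve the Lyapunov equation of any stabilizing gain $K$. Its proof uses that equation for the dead-beat loop. The distinction matters.

Let $(a_1,a_2,a_3)=(\frac34,\frac14,-\frac12)$, $|u|\le1$ and $K=[\frac34\ \ 0\ \ 0]$. Define $x^TPx=\|y\|_2^2$, where
$$y=(-x_1+2x_2+4x_3,\ \ x_2,\ \ x_1-x_2-2x_3).$$
Under $u=-Kx$,
$$y(k+1)=\frac12\begin{bmatrix}0&0&0\\1&-1&1\\0&1&0\end{bmatrix}y(k),$$
and this map has squared norm $(2+\sqrt2)/4<1$. So $(A-BK)^TP(A-BK)-P=-Q-K^TRK$ for a small $R>0$ and some $Q\succ0$.

At $x(k)=(2,2,2)$, the constraint $u(2|k)\ge-1$ says that $y_1\ge2$ at the terminal state. The inputs $(1,-1,-1)$ reach $(2,0,1)$, where $y=(2,0,0)$. This state is in $\mathcal X_f$, because its dead-beat inputs are $-1,-\frac14,-\frac34$. These inputs $(1,-1,-1)$ are therefore optimal.

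The applied input $u=1$ gives $x(k+1)=(2,2,2)$, so $T=\infty$. The convergence statement of [7] thus fails for a general stabilizing $K$, and $A_{db}$ cannot be replaced by $A-BK$ in Theorem 1.

## 6. Conclusion

For single-input linear systems, each revision of an MPC plan is bounded in terms of the dimension and the inner radius and asymmetry of the constraint set. With a Lyapunov weight of the dead-beat loop, this yields a settling time that is uniform over all symmetric convex constraints and feasible initial states. A graded weight guarantees $4n-2$ steps, which is the best possible guarantee for $n\ge6$ under joint state and control constraints. The multi-input case is not covered, since Lemma 1 relies on a product of scalar polynomials.
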